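# Failure of the Gauss-Newton-Secant Method at Nondegenerate Least Squares Minimizers on a Kink

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Gauss-Newton-Secant method is meant for least squares problems whose residual has a nondifferentiable part, yet its standard convergence theorems assume differentiability at the solution. We ask what it does when a strictly complementary minimizer with nonzero residual lies on a kink. For chain-rule divided differences, it cannot converge linearly to such a point. Suppose further that the kink is formed by independent absolute values, maxima or Euclidean norms, that slopes are averaged along chords, and that rank and small-residual conditions like those of the smooth theory hold. Then the method does not converge to the minimizer from any starting pair. The constant in the residual condition is sharp. For coordinatewise divided differences and a nondegenerate problem in two variables with one oblique absolute-value kink, every point of the kink near the minimizer is a limit of the method, except the minimizer itself.

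**Keywords:** nonlinear least squares problem; Gauss-Newton-Secant method; divided differences; nondifferentiable solution; nonzero residual

**MSC:** 65H10; 65K05; 49J52; 49M15

## 1. Introduction

Fitting a model that contains absolute values, maxima or norms leads to the problem

$$\min_{x\in\mathbb R^p} f(x)=\tfrac12\|R(x)\|^2,\qquad R=F+G:\mathbb R^p\to\mathbb R^m, \tag{1}$$

where $F$ is smooth and $G$ need not be. The Gauss-Newton-Secant method

$$x_{n+1}=x_n-(A_n^TA_n)^{-1}A_n^TR(x_n),\qquad A_n=F'(x_n)+G(x_n,x_{n-1}), \tag{2}$$

puts a divided difference in place of the missing derivative. It appears in [1] and extends a combined method for equations [2]. Argyros, Shakhno and Shunkin [3] proved local convergence when $G$ is differentiable at the solution $x^*$, under a refinement of the condition

$$B(L+2M)\eta<1. \tag{3}$$

Here $\eta$ bounds the residual, $B$ bounds the inverse of the normal matrix, and $L,M$ are Lipschitz constants of $F'$ and of the divided difference. Generalized continuity conditions and Kurchatov's variant are studied in [4–6]. For equations, secant-type methods have been analysed without differentiability [7–9]. We know of no theorem on (2) that treats a nonzero residual together with a kink at the solution.

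This combination is not exceptional. A root of a square system typically moves off a kink when the data change, but a minimizer can stay there. For $R(x)=(x-a,\ t+|x|)$, the minimizer is $0$ on the whole open set of data $|a|<t$. We therefore ask whether (2) finds such minimizers. Assuming strict complementarity, we prove the following.

- For chain-rule divided differences, and for coordinatewise ones when no axis is tangent to the kink, iterates that converge to $x^*$ satisfy $\limsup n\|x_n-x^*\|>0$ (Theorem 1).
- For a class of convex kinks and averaged chain-rule divided differences, a rank condition and the analogue of (3) exclude convergence from every starting pair. As the residual is scaled down, the upper limit of the error stays at least proportional to it (Theorem 2).
- For coordinatewise divided differences, one oblique absolute value and even $p$, no residual condition is needed to exclude convergence to a nondegenerate $x^*$. Almost every nearby point of the kink, although not stationary, is a limit of the method (Theorem 3).

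In Theorem 2, iterates that stay near $x^*$ must bounce across the kink, and the bouncing increases $f$. Proving instability by an increasing function is Chetaev's idea. Josz and Lai [10] used it for the subgradient method at non-strict minima, for almost all starting points. It is observed in [11] that coordinatewise differences need not approximate a subgradient.

Section 2 fixes the setting. Section 3 proves Theorems 1 and 2, and Section 4 proves Theorem 3. Section 5 shows sharpness and treats a test problem of [3] with shifted data. Section 6 concludes.

## 2. Description of the Problem

Norms are Euclidean, $U(x^*,\rho)$ is a closed ball, and $x^{(i)}$ is the $i$-th entry of a row or column. The letter $K$ denotes positive constants that depend only on the problem and the divided difference.

On a bounded open box $D\ni x^*$, let

$$G(x)=G_0(x)+\Gamma(c(x)). \tag{4}$$

Here $F$, $G_0$ and $c$ are $C^2$ near $\overline D$, and $\Gamma:\mathbb R^k\to\mathbb R^m$ is Lipschitz and positively homogeneous of degree one. We assume that $c(x^*)=0$ and that $C=c'(x^*)$ has rank $k\ge1$. The *kink* is $\mathcal K=\{c=0\}$. The main case is $\Gamma(u)=\sum_jb_j|u^{(j)}|$; absolute values that do not vanish at $x^*$ are placed in $G_0$. Put

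$$R_0=F+G_0,\quad f_0=\tfrac12\|R_0\|^2,\quad J=R_0'(x^*),\quad r=R(x^*),\quad \eta=\|r\|.$$

**Definition 1.** The point $x^*$ is a *pinned minimizer* if it minimizes $f$ locally on $\mathcal K$ and, for some $\lambda\in\mathbb R^k$ and $\sigma>0$,

$$J^Tr+C^T\lambda=0,\qquad \varphi(u):=r^T\Gamma(u)-\lambda^Tu\ge\sigma\|u\|\quad(u\in\mathbb R^k). \tag{5}$$

The directional derivative of $f$ at $x^*$ is $r^TJs+r^T\Gamma(Cs)$. Hence every local minimizer of $f$ lying on $\mathcal K$ satisfies (5) with $\sigma=0$, and $\sigma>0$ is strict complementarity. For absolute values it reads $|\lambda^{(j)}|<r^Tb_j$. It implies $r^T(\Gamma(u)+\Gamma(-u))>0$ for $u\ne0$. Thus $r\ne0$, and $G$ has no derivative at points of $\mathcal K$ in directions transversal to $\mathcal K$.

**Lemma 1.** *Near a pinned minimizer, $f(x)-f(x^*)\ge\frac\sigma2\|c(x)\|$.*

**Proof.** Since $C$ has rank $k$, there is $x'\in\mathcal K$ with $\|x-x'\|\le K\|c(x)\|$. Up to terms $o(\|c(x)\|)$, we have $C(x-x')=c(x)$ and $R(x)-R(x')=J(x-x')+\Gamma(c(x))$. Therefore $f(x)-f(x')=\varphi(c(x))+o(\|c(x)\|)$, while $f(x')\ge f(x^*)$. □

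At times we use the second-order condition

$$H=\nabla^2(f_0+\lambda^Tc)(x^*)\ \text{ is positive definite on }\ker C. \tag{6}$$

Pinned minimizers are stable and typical, by arguments of a familiar kind [12,13].

**Proposition 1.** *(a) If $x^*$ is pinned and (6) holds, then $R-y$ has a pinned minimizer near $x^*$ for every small $y\in\mathbb R^m$.*

*(b) Let $R=R_0+\sum_jb_j|c_j|$ with $R_0,c_j\in C^2$. Suppose that at each point the gradients of the vanishing $c_j$ are independent and all matrices $R_0'+\sum_j\pm b_jc_j'$ have rank $p$. Then, for almost every $y$, each local minimizer of $\|R-y\|$ at which some $c_j$ vanishes is pinned.*

**Proof.** (a) Apply the implicit function theorem to the Lagrange system on $\mathcal K$. Condition (6) persists, and $\varphi(u)$ changes by $O(\|y\|)\|u\|$.

(b) Let exactly the $c_j$ with $j\in I$ vanish at a minimizer $x$ that is not pinned, and let $r=R(x)-y$. Then $\lambda^{(j)}=\pm r^Tb_j$ for some $j\in I$. So $r$ is orthogonal to

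$$\{(J\pm b_jc_j'(x))s:\ c_i'(x)s=0\ \text{ for } i\in I\setminus\{j\}\},$$

a space of dimension $p-|I|+1$. The point $x$ ranges over a manifold of dimension $p-|I|$. Hence the pairs $(x,r)$ lie in finitely many $C^1$ manifolds of dimension $m-1$. Their images under $(x,r)\mapsto R(x)-r$ are null sets. □

We take divided differences of $G_0$ and $c$ that equal the derivatives on the diagonal, and we assume on $D$ that

$$\begin{aligned}\|F'(x)-F'(x')\|&\le L\|x-x'\|,\\ \|G_0(x,y)-G_0(x',y')\|&\le M(\|x-x'\|+\|y-y'\|),\\ \|c(x,y)-c(x',y')\|&\le N(\|x-x'\|+\|y-y'\|).\end{aligned} \tag{7}$$

**Definition 2.** A *chain-rule* divided difference is

$$G(x,y)=G_0(x,y)+\Gamma(c(x),c(y))\,c(x,y), \tag{8}$$

where the matrices $\Gamma(u,v)$, $(u,v)\ne(0,0)$, are uniformly bounded and satisfy $\Gamma(u,v)(u-v)=\Gamma(u)-\Gamma(v)$. It is *averaged* if also $\Gamma(u,v)=\int_0^1V(\tau)\,d\tau$ for a measurable selection $V(\tau)\in\partial\Gamma(v+\tau(u-v))$ of Clarke's generalized Jacobian [14].

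**Definition 3.** The *coordinatewise* divided difference [15] has the columns

$$\frac{G(z_i)-G(z_{i-1})}{x^{(i)}-y^{(i)}},\qquad z_i=(x^{(1)},\dots,x^{(i)},y^{(i+1)},\dots,y^{(p)}). \tag{9}$$

If $x^{(i)}=y^{(i)}$, the column is $\partial_iG(z_i)$, provided this exists. With (9), the differences $G_0(x,y)$ and $c(x,y)$ are also taken coordinatewise.

For absolute values, averaging gives the usual slopes $(|u|-|v|)/(u-v)$. If each of their arguments depends on one variable only, (9) is a case of the averaged difference (8).

A *run* is an infinite sequence $\{x_n\}_{n\ge-1}$ in $D$ for which every $A_n$ is defined and

$$A_n^Tr_n=0,\qquad r_n:=R(x_n)+A_n(x_{n+1}-x_n). \tag{10}$$

Any sequence generated by (2) that eventually stays in $D$ has a tail that is a run. We write

$$s_n=x_n-x_{n-1},\quad w_n=x_{n+1}-x_{n-1},\quad u_n=c(x_n),$$
$$J_n=F'(x_n)+G_0(x_n,x_{n-1}),\quad C_n=c(x_n,x_{n-1}).$$

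**Lemma 2.** *Along any run there are vectors $\xi_n$ with $\|\xi_n\|\le L\|s_n\|^2/2$ such that*

$$f(x_n)-f(x_{n-1})=\tfrac12\|A_ns_n\|^2-(A_nw_n)^TA_ns_n-R(x_{n-1})^T\xi_n+\tfrac12\|\xi_n\|^2. \tag{11}$$

**Proof.** Let $\xi_n=F(x_{n-1})-F(x_n)+F'(x_n)s_n$. The secant equation gives $R(x_{n-1})-\xi_n=R(x_n)-A_ns_n$. Take squared norms and use (10) in the form $A_n^TR(x_n)=A_n^TA_n(s_n-w_n)$. □

## 3. Local Analysis of Method (2)

The first result needs no bound on the residual and no convexity.

**Theorem 1.** *Let $x^*$ be a pinned minimizer. Suppose that the divided difference is of chain-rule type, or that it is coordinatewise and $C$ has no zero column. There is $\kappa>0$ such that every run converging to $x^*$ satisfies*

$$\sum_{l=0}^n\|x_l-x^*\|\ge\kappa\log n\quad\text{for all large }n.$$

*In particular $\limsup n\|x_n-x^*\|\ge\kappa$, and the convergence is not R-linear.*

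**Proof.** Let $e_n=\|x_n-x^*\|$ and $E_n=e_{n-1}+e_n+e_{n+1}$. Since the $A_n$ are bounded,

$$\|J_n-J\|+\|C_n-C\|+\|r_n-r\|\le KE_n. \tag{12}$$

In the chain-rule case put $V_n=\Gamma(u_n,u_{n-1})$ and $\lambda_n=V_n^Tr_n$. Then (10) reads

$$J_n^Tr_n+C_n^T\lambda_n=0. \tag{13}$$

Subtract the equation in (5). As $C^T$ is injective,

$$\|\lambda_n-\lambda\|+\|V_n^Tr-\lambda\|\le KE_n. \tag{14}$$

Hence, by (5),

$$|\varphi(u_n)-\varphi(u_{n-1})|=|(V_n^Tr-\lambda)^T(u_n-u_{n-1})|\le KE_n\big(\varphi(u_n)+\varphi(u_{n-1})\big).$$

The two values of $\varphi$ are not both zero. So for large $n$ neither is zero, and

$$|\log\varphi(u_n)-\log\varphi(u_{n-1})|\le KE_n. \tag{15}$$

In the coordinatewise case, (10) and (12) give $\|A_n^Tr\|\le KE_n$. The coordinatewise divided difference of $\varphi\circ c$ is $r^T(A_n-J_n)-\lambda^TC_n$, which is $O(E_n)$ by (5). Since $C$ has no zero column, $\|z_i-z_{i-1}\|\le K\|c(z_i)-c(z_{i-1})\|$ near $x^*$. Therefore

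$$|\varphi(c(z_i))-\varphi(c(z_{i-1}))|\le KE_n\big(\varphi(c(z_i))+\varphi(c(z_{i-1}))\big).$$

If both values vanished, then $z_i=z_{i-1}\in\mathcal K$ and $A_n$ would be undefined. Taking logarithms and summing over $i$ again gives (15).

Let $\Sigma_n=\sum_{l=0}^ne_l$. Sum (15), and use $\varphi(u_n)\le Ke_n$ and the boundedness of $\Sigma_{n+1}-\Sigma_{n-1}$. For large $n$ this gives $e_n\ge\alpha\exp(-K_1\Sigma_{n-1})$, where $\alpha>0$ depends on the run and $K_1>0$ does not. Thus

$$\exp(K_1\Sigma_n)-\exp(K_1\Sigma_{n-1})\ge K_1\alpha,$$

and we may take $\kappa=1/(2K_1)$. □

**Remark 1.** The chain-rule case did not use homogeneity. The conclusion therefore holds for any Lipschitz $G$ and any bounded divided difference whenever $f(x)-f(x^*)\ge\sigma\|x-x^*\|$ near $x^*$, unless two consecutive iterates equal $x^*$. Take $c(x)=x-x^*$ and $\Gamma(u)=G(x^*+u)-G(x^*)$. Then $\varphi(u)=f(x^*+u)-f(x^*)+O(\|u\|^2)$.

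To exclude slow convergence as well, we need a property of chords. If $\varphi$ is convex, homogeneity gives

$$\varphi(a)=\max_{g\in\partial\varphi(0)}g^Ta,\qquad \partial\varphi(a)=\{g\in\partial\varphi(0):g^Ta=\varphi(a)\}. \tag{16}$$

A *mean slope* of a pair $(u,v)$ is a vector $\bar g=\int_0^1g(\tau)\,d\tau$ with measurable $g(\tau)\in\partial\varphi(u+\tau(v-u))$. It satisfies $\varphi(v)-\varphi(u)=\bar g^T(v-u)$. Mean slopes are unchanged when the pair is reversed or multiplied by a positive number.

**Definition 4.** The kink at a pinned minimizer is *simple* if $\varphi$ is convex and, for each $u$, at most one pair $(u,v)$ has mean slope zero.

**Lemma 3.** *The kink is simple if $\varphi$ is a sum of convex, positively homogeneous functions $\psi$ of disjoint groups of variables, each of one of these types:*

*(i) the set $\{\psi\le1\}$ is strictly convex;*

*(ii) $\psi(u)=\max_ig_i^Tu$ is a finite maximum on $\mathbb R^l$, and $0$ is not a convex combination of $l$ or fewer of the $g_i$.*

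*In particular, it is simple if $\Gamma=\sum_jb_j\psi_j$, where the $\psi_j$ act on disjoint groups of variables and each is an absolute value, a Euclidean norm or $\max(0,u^{(1)},\dots,u^{(l)})$.*

**Proof.** Mean slopes split over the groups, so we may assume $\varphi=\psi$. Let $(u,v)$ and $(u,\tilde v)$ have mean slope zero. Let $g,\tilde g$ be the selections along $a=u+\tau(v-u)$ and $\tilde a=u+\tau(\tilde v-u)$. By (16),

$$\tau(g-\tilde g)^T(v-\tilde v)=[\varphi(\tilde a)-g^T\tilde a]+[\varphi(a)-\tilde g^Ta],$$

and both brackets are nonnegative. Since $\int(g-\tilde g)=0$, they vanish almost everywhere. So $g(\tau)$ is a subgradient at both $a(\tau)$ and $\tilde a(\tau)$.

It follows that $h=\varphi(\tilde a)-\varphi(a)$ satisfies $h=\tau g^T(\tilde v-v)=\tau h'$ almost everywhere, so $h/\tau$ is constant. Also $h(1)=0$, because $\varphi(v)=\varphi(u)=\varphi(\tilde v)$. Hence

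$$g^Ta=g^T\tilde a=\varphi(a)=\varphi(\tilde a)\quad\text{almost everywhere.}$$

In case (i) this forces $a=\tilde a$, so $v=\tilde v$. In case (ii), $g(\tau)$ is a convex combination of vectors $g_i$ that are active at both points, and these are orthogonal to $\tilde v-v$. So $0=\int g$ is a convex combination of vectors $g_i\perp\tilde v-v$. If $\tilde v\ne v$, Carathéodory's theorem shows that $l$ of them suffice, which is excluded.

For the last statement, (5) gives $r^Tb_j>0$. The set $\{\psi\le1\}$ is then an interval or an ellipsoid, or else the $g_i$ are the vertices of a simplex with $0$ in its interior. □

**Lemma 4.** *Let the kink be simple. For every $\varepsilon>0$ there is $\delta>0$ such that, if $u\ne0$ and $(u,v)$, $(u,\tilde v)$ have mean slopes of norm at most $\delta$, then*

$$\|v-\tilde v\|\le\varepsilon\|u\|,\qquad \|u\|\le K\|v-u\|.$$

**Proof.** Let $\|u\|=1$ and $\delta\le\sigma/2$. By (16), $g(\tau)^Tu\ge\sigma-K\|v-u\|$. Integration gives the second inequality. Also $\sigma\|v\|\le\varphi(u)+\delta(\|v\|+1)$, so $v$ is bounded, and so is $\tilde v$.

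If the first inequality failed along a sequence $\delta\to0$, we could pass to limits of $u,v,\tilde v$ and to weak $L^2$ limits of the selections. A limit $g$ takes values in $\partial\varphi(0)$ and satisfies $\int g=0$ and $\int(\varphi(a)-g^Ta)=0$. By (16), $g(\tau)\in\partial\varphi(a(\tau))$ almost everywhere. Both limit pairs would have mean slope zero with $v\ne\tilde v$, a contradiction. □

For $0<t\le1$ let $R_t=R-(1-t)r$, with the constant added to $F$, and let $f_t=\frac12\|R_t\|^2$. Then $f_t(x)-f_t(x^*)\ge t(f(x)-f(x^*))$. So $x^*$ is a pinned minimizer for $R_t$, with residual $tr$ and multiplier $t\lambda$.

**Theorem 2.** *Let $x^*$ be a pinned minimizer with a simple kink, and let the divided difference be averaged. Suppose that*

$$\|(A^TA)^{-1}\|\le B\quad\text{for all }A=J+VC\text{ with }V\in\partial\Gamma(0),\ A^Tr=0, \tag{17}$$

$$q:=B\big[(L+2M)\eta+2N\|\lambda\|\big]<1. \tag{18}$$

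*Then there is $\rho_*>0$ such that, for every $t\in(0,1]$, no run for $R_t$ lies in $U(x^*,t\rho_*)$. Thus every run for $R_t$ satisfies*

$$\limsup_{n\to\infty}\|x_n-x^*\|\ge t\rho_*.$$

*In particular, method (2) does not converge to $x^*$ from any starting pair.*

**Proof.** Suppose that a run for $R_t$ lies in $U(x^*,t\rho)$. Below, $K$ does not depend on $t$, $\rho$, $n$ or the run. The letter $\varepsilon$ denotes quantities that tend to zero with $\rho$, uniformly in $t$, $n$ and the run. We reach a contradiction for small $\rho$.

*Step 1. The iterates bounce across the kink.* The derivation of (12) and (14), with $E_n\le3t\rho$, gives

$$\|r_n-tr\|+\|\lambda_n-t\lambda\|\le Kt\rho,\qquad \|V_n^Tr-\lambda\|\le K\rho. \tag{19}$$

As before, $u_n\ne0$. By homogeneity, $V_n$ lies in the compact convex set $\partial\Gamma(0)$. So (19) and compactness place $A_n$ within $\varepsilon$ of a matrix in (17), and

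$$\|A_nz\|^2\ge(1/B-\varepsilon)\|z\|^2\quad(z\in\mathbb R^p). \tag{20}$$

Since $\partial(r^T\Gamma)=r^T\partial\Gamma$ ([14], Theorem 2.6.6), the vector $V_n^Tr-\lambda$ is a mean slope of $(u_n,u_{n-1})$. Lemma 4, applied to $(u_n,u_{n-1})$ and $(u_n,u_{n+1})$, gives

$$\|u_n\|\le K\|s_n\|,\qquad \|u_{n+1}-u_{n-1}\|\le\varepsilon\|s_n\|. \tag{21}$$

We have $C_nw_n=u_{n+1}-u_{n-1}+O(\rho\|w_n\|)$. Also, since $V_nC_ns_n=\Gamma(u_n)-\Gamma(u_{n-1})$,

$$r_n-R_t(x_{n+1})=\Gamma(u_{n-1})-\Gamma(u_{n+1})+V_nC_nw_n+O(\rho\|s_{n+1}\|).$$

Therefore

$$\|C_nw_n\|+\|r_n-R_t(x_{n+1})\|\le\varepsilon(\|s_n\|+\|s_{n+1}\|). \tag{22}$$

*Step 2. The drift along the kink contracts.* Let $n\ge1$ and $\omega_n=\sum_{l=n-1}^{n+2}\|s_l\|$. Let $z$ be the orthogonal projection of $w_{n+1}$ onto $\ker C_{n+1}$. By (21) and (22),

$$\|z-w_{n+1}\|+\|r_{n+1}-r_{n-1}-J_{n+1}z\|\le\varepsilon\omega_n.$$

Multiplying (13) at the indices $n+1$ and $n-1$ by $z^T$, we get

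$$(J_{n+1}z)^T(r_{n+1}-r_{n-1})=-r_{n-1}^T(J_{n+1}-J_{n-1})z-\lambda_{n-1}^T(C_{n+1}-C_{n-1})z. \tag{23}$$

Since $J_{n+1}z=A_{n+1}z$ and $\|z\|\le\omega_n$, (20) bounds the left side below by $\|z\|^2/B-\varepsilon\omega_n\|z\|$. Bounding the right side by (7) and (19) gives

$$\|w_{n+1}\|\le q_1\|w_n\|+q_2\|w_{n-1}\|+\varepsilon\omega_n, \tag{24}$$

where $q_1=B[(L+M)\eta+N\|\lambda\|]$ and $q_2=B[M\eta+N\|\lambda\|]$. Note that $q_1+q_2=q$.

For $0\le i\le j-2$ put

$$W^2=\sum_{n=i}^j\|w_n\|^2,\qquad S^2=\sum_{n=i}^j\|s_n\|^2,\qquad P_i^2=\sum_{n=i}^{i+2}\|s_n\|^2.$$

Apply Minkowski's inequality to (24) for $i+1\le n\le j-1$, using $\|s_{j+1}\|\le S+W$. This gives $W\le KP_i+qW+\varepsilon(S+W)$. Hence

$$W\le KP_i+\varepsilon S. \tag{25}$$

*Step 3. Bouncing increases the objective.* By (18), $\beta=(1/B-L\eta)/4$ is positive. Sum (11) for $R_t$, and use (20), (25) and $\|R_t(x_{n-1})\|\le\eta+\varepsilon$. For small $\rho$,

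$$f_t(x_j)-f_t(x_{i-1})\ge(2\beta-\varepsilon)S^2-KWS\ge\beta S^2-KP_i^2. \tag{26}$$

*Step 4. The run converges to $x^*$.* The left side of (26) is bounded, so $\sum\|s_n\|^2<\infty$. Thus $s_n\to0$, and $u_n\to0$ by (21). Any limit point $\bar x$ therefore lies on $\mathcal K$. By (13), it satisfies $R_0'(\bar x)^TR_t(\bar x)+c'(\bar x)^T\bar\lambda=0$ for some $\bar\lambda$.

Let $h=\bar x-x^*$, and let $z$ be the projection of $h$ onto $\ker c'(\bar x)$. As in (23),

$$(R_0'(\bar x)z)^T(R_t(\bar x)-tr)=-tr^T(R_0'(\bar x)-J)z-t\lambda^T(c'(\bar x)-C)z.$$

Both points lie on $\mathcal K$, so $z=h+O(\|h\|^2)$ and $R_t(\bar x)-tr=R_0'(\bar x)z+O(\|h\|^2)$. By (7) and the limit of (20), $\|h\|\le(q+\varepsilon)\|h\|$. So $h=0$, and $x_n\to x^*$.

*Step 5. The convergence is too fast.* Let $j\to\infty$ in (26) and use $f_t(x^*)\le f_t(x_{i-1})$. The tails $T_i=\sum_{n\ge i}\|s_n\|^2$ then satisfy $\beta T_i\le K(T_i-T_{i+3})$, so they decay geometrically. Hence $x_n\to x^*$ R-linearly. This contradicts Theorem 1 for $R_t$. □

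**Corollary 1.** *In the setting of Proposition 1(b), for almost all data, method (2) with averaged divided differences never converges to a local minimizer that lies on a kink and satisfies (17) and (18).*

**Remark 2.** If $c$ is affine and $c(x,y)=C$, then $N=0$ and (18) is inequality (3). So the inequality that gives convergence without a kink forbids it at a pinned minimizer. Theorem 2 has no counterpart for square systems, since (17) and $r\ne0$ force $m>p$. Taking $F=0$ covers the pure secant-type method.

**Remark 3.** We left $\Gamma(0,0)$ undefined. Assigning to it any fixed $V$ with $V^Tr\ne\lambda$, such as a one-sided derivative of $|u|$, leaves Theorems 1 and 2 valid. By (14) and (19), this value is never used close to $x^*$.

## 4. Local Analysis for Coordinatewise Divided Differences

For a kink such as $|x^2-y|$, the difference (9) is not of the form (8), because each column has its own slope.

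**Theorem 3.** *Let $k=1$ and $\Gamma(u)=b|u|$, and let $x^*$ be a pinned minimizer. Suppose that all entries of $C$ are nonzero and that the divided difference is coordinatewise. Put $\mu=r^Tb$, $d^*=\lambda/\mu$ and $A_*=J+d^*bC$, and let $\|(A_*^TA_*)^{-1}\|\le B$.*

*(a) If $p$ is even, or if $p$ is odd and $BL\eta<1$, then no run converges to $x^*$.*

*(b) Let $p$ be even and let (6) hold. There is a $C^1$ submanifold $\mathcal E\subset\mathcal K$ of dimension $p-2$ through $x^*$ such that each $\bar x\in\mathcal K\setminus\mathcal E$ near $x^*$ is the R-linear limit of a sequence generated by (2). At each such $\bar x$, the function $f$ has a descent direction. For $p=2$, $\mathcal E=\{x^*\}$.*

**Proof.** Let $z_{np+i}$, $0\le i\le p$, be the points (9) for $(x_n,x_{n-1})$. They form one staircase path with $z_{np}=x_{n-1}$. Put $\gamma_l=c(z_l)$ and $\Delta_l=\gamma_l-\gamma_{l-1}$. Let $d_l=(|\gamma_l|-|\gamma_{l-1}|)/\Delta_l$, or $d_l=\operatorname{sign}\gamma_l$ if $\Delta_l=0$. Near $x^*$,

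$$A_n=J_n+bC_n\operatorname{diag}(d_{np+1},\dots,d_{np+p}),\qquad s_n^{(i)}=\Delta_{np+i}/C_n^{(i)}. \tag{27}$$

We have $|d_l|<1$ exactly when $\gamma_l\gamma_{l-1}<0$. In that case the definition of $d_l$ is equivalent to

$$\gamma_l=-\gamma_{l-1}\Big(\frac{1-d_l}{1+d_l}\Big)^{\operatorname{sign}\gamma_{l-1}}. \tag{28}$$

(a) Let $x_n\to x^*$. By (10), (27) and (5), $d_l\to d^*\in(-1,1)$, so $A_n\to A_*$. By (28), $\gamma_{l+1}/\gamma_{l-1}\to1$, and hence $\Delta_{l+1}/\Delta_l\to-1$. Therefore

$$s_{n+1}^{(i)}/s_n^{(i)}\to(-1)^p,\qquad 0<\|s_n\|\le K|c(x_{n-1})|\quad\text{for large }n. \tag{29}$$

If $p$ is odd, then $w_n=o(\|s_n\|)$, and (11) gives, for large $n$,

$$f(x_n)-f(x_{n-1})\ge\tfrac12(1/B-L\eta-o(1))\|s_n\|^2>0.$$

This is impossible, since $f(x_n)\ge f(x^*)$ and $f(x_n)\to f(x^*)$.

If $p$ is even, each coordinate of $x_n$ is eventually monotone, so $\sum\|s_n\|<\infty$. By (29), Lemma 1 and (11), for large $j$,

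$$\|s_j\|\le K\big(f(x_{j-1})-f(x^*)\big)\le K\sum_{n\ge j}\|s_n\|^2.$$

There are arbitrarily large $j$ with $\|s_j\|=\max_{n\ge j}\|s_n\|$. For them $1\le K\sum_{n\ge j}\|s_n\|$, a contradiction.

(b) For $\bar x$ near $x^*$ define the $C^1$ functions

$$\bar\mu=R_0(\bar x)^Tb,\qquad \bar d_i=-\frac{\partial_if_0(\bar x)}{\bar\mu\,\partial_ic(\bar x)},\qquad \Theta(\bar x)=\sum_{i=1}^p(-1)^i\log\frac{1+\bar d_i}{1-\bar d_i}.$$

At $x^*$ all $\bar d_i$ equal $d^*$, so $\Theta(x^*)=0$. The vector $v$ with $v^{(i)}=(-1)^i/C^{(i)}$ lies in $\ker C$. Differentiate the identity $\partial_if_0+\lambda\partial_ic=-(\bar\mu\bar d_i-\lambda)\partial_ic$ along $v$ at $x^*$, multiply by $v^{(i)}$ and sum. This gives

$$v^THv=-\mu\sum_i(-1)^i\partial_v\bar d_i=-\tfrac12\mu\big(1-(d^*)^2\big)\,\partial_v\Theta(x^*).$$

By (6), $\partial_v\Theta(x^*)\ne0$. So near $x^*$ the set $\mathcal E=\mathcal K\cap\{\Theta=0\}$ is a $C^1$ manifold of dimension $p-2$.

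Fix $\bar x\in\mathcal K\setminus\mathcal E$ near $x^*$. The $\bar d_i$ are not all equal, so $\nabla f_0(\bar x)$ is not normal to $\mathcal K$. Hence $f$ has a descent direction tangent to $\mathcal K$.

We now construct the sequence. For $d\in\mathbb R^p$ consider the equation

$$A^T\big(R(x)+A(x^+-x)\big)=0,\qquad A=F'(x)+G_0(x,y)+b\,c(x,y)\operatorname{diag}d. \tag{30}$$

It holds at $y=x=x^+=\bar x$, $d=\bar d$. Its derivative in $d$ there is the invertible matrix $\bar\mu\operatorname{diag}\nabla c(\bar x)$. So it has a continuous local solution $d=\mathcal D(y,x,x^+)$.

Choose $\theta$ with $e^{-|\Theta(\bar x)|}<\theta<1$. For $\delta>0$ the set

$$X=\{(x_n)_{n\ge-1}:\ \|x_n-\bar x\|\le\delta\theta^{n+1}\}$$

is compact and convex in $\ell^\infty$. Given an element of $X$, define $(d_{np+1},\dots,d_{np+p})=\mathcal D(x_{n-1},x_n,x_{n+1})$ for $n\ge0$. Define numbers $\gamma_l$ by (28), starting from $\gamma_0=-\alpha\operatorname{sign}\Theta(\bar x)$ with $\alpha>0$.

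As $\delta\to0$, the ratios $\gamma_{(n+1)p}/\gamma_{np}$ tend uniformly to $e^{-|\Theta(\bar x)|}$. Fix $\delta$ so small that $|\gamma_{np+i}|\le K\alpha\theta^n$ for $0\le i\le p$. Set

$$\hat x_n^{(i)}=\bar x^{(i)}-\sum_{l>n}\frac{\gamma_{lp+i}-\gamma_{lp+i-1}}{c(x_l,x_{l-1})^{(i)}}.$$

The series converge uniformly on $X$, and $\|\hat x_n-\bar x\|\le K\alpha\theta^{n+1}/(1-\theta)$. For small $\alpha$ this is a continuous map of $X$ into itself. By Schauder's theorem it has a fixed point.

Along the staircase of the fixed point, $c(z_l)-c(z_{l-1})=\gamma_l-\gamma_{l-1}$. Both $c(z_l)$ and $\gamma_l$ tend to zero, so $c(z_l)=\gamma_l$. By (28), the prescribed $d_l$ are then the actual slopes in (27), and (30) becomes (10). The matrices $A_n$ are close to $A_*$ and so have full rank. Thus the fixed point is generated by (2), and it tends to $\bar x$ R-linearly. □

**Remark 4.** The sequences in (b) satisfy $x_{n+1}-x_n\to0$ and $A_n^TR(x_n)\to0$. They pass the stopping test of [3] at every tolerance. Their starting pairs are specially chosen, and we do not claim that these pairs have positive measure.

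## 5. Examples

**Example 1 (sharpness).** Let $p=1$, $F(x)=(x,\ t+Lx^2/2)$ and $G(x)=(0,|x|)$. The point $0$ is a pinned minimizer. For $t=1$ we have $B=\eta=1$ and $M=N=0$, so $q=L$.

First let $L=0$ and $0<t\le1$. Let $d_n$ be the slope, and $h_n$ the value at $0$, of the secant of $|x|$ through $x_{n-1}$ and $x_n$. Then

$$x_{n+1}=-\frac{d_n(t+h_n)}{1+d_n^2},\qquad 0\le h_n\le\max(|x_n|,|x_{n-1}|).$$

Every starting pair other than $(0,0)$ gives an infinite sequence, and $|x_{n+1}|\le\frac12(t+\max(|x_n|,|x_{n-1}|))$. Together with Theorem 2, this yields

$$t\rho_*\le\limsup|x_n|\le t.$$

So the error bound of Theorem 2 has the exact order in $t$.

Now let $t=1$ and $L>1$. We construct a run with

$$x_n\sim\frac{(-1)^n}{2(L-1)n}. \tag{31}$$

Put $y_n=(-1)^nx_n$ and $\zeta_n=(y_{n-1}-y_n)/(y_n(y_{n-1}+y_n))$. Fix $Z=[\zeta_-,\zeta_+]$ with $0<\zeta_-<L-1<\zeta_+<L$. If $y_{n-1},y_n>0$, then $A_n=(1,\ (L-\zeta_n)x_n)^T$. Uniformly for $\zeta_n\in Z$, method (2) gives

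$$y_{n+1}=(L-\zeta_n)\,y_n\,(1+O(y_n)). \tag{32}$$

Fix a small $y_0>0$, so that $\zeta_0\in Z$ determines $y_{-1}>0$. For $0<y_n\le y_0$ and $\zeta_n\in Z$, we have $y_{n+1}>0$, and $\zeta_{n+1}$ depends continuously on $(y_n,\zeta_n)$. By (32), $\zeta_{n+1}<0$ if $\zeta_n=\zeta_-$, and $\zeta_{n+1}>\zeta_+$ if $\zeta_n=\zeta_+$. Moreover, $\zeta_{n+1}\in Z$ implies $y_{n+1}<y_n$.

By induction there are nested closed intervals $I_n\subset Z$ that $\zeta_0\mapsto\zeta_n$ maps onto $Z$. At a common point of these intervals, all $\zeta_n$ lie in $Z$ and

$$1/y_n-1/y_{n-1}=\zeta_n(1+y_n/y_{n-1})\in[\zeta_-,2\zeta_+].$$

So $y_n\to0$ and $y_{n+1}/y_n\to1$. By (32), $\zeta_n\to L-1$, and (31) follows. Thus the constant $1$ in (18) cannot be increased, and the order $\log n$ in Theorem 1 is attained.

**Example 2.** Add $1/4$ to the third residual in Example 2 of [3]:

$$R(x,y)=\big(3x^2y+y^2-1+|x-1|,\ \ x^4+xy^3-1+|y|,\ \ |x^2-y|+\tfrac14\big).$$

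On the kink $y=x^2$, $0<x<1$, the first two residuals are $R_1=4x^4-x$ and $R_2=x^7+x^4+x^2-1$. Let $g=(R_1^2+R_2^2)/2$. Then $g'(0.68)<-0.14$ and $g'(0.69)>0.15$. On $[0.68,0.69]$,

$$g''\ge(R_1')^2+R_2R_2''>16-0.26\cdot15>0.$$

So $g$ has a nondegenerate minimizer in this interval, and (6) holds.

The multiplier is $\lambda=5x^2R_1+(3x^5+1)R_2$. On the interval, its two terms lie in $(0.40,0.52)$ and $(-0.38,-0.31)$. Hence $|\lambda|<0.21<\frac14=\mu$, and the minimizer is pinned. The row $C=(2x,-1)$ has no zero entry. The upper $2\times2$ block of $A_*$ has determinant

$$(6x^3-1)(3x^5+1)-5x^2(4x^3+x^6)<-1.$$

Theorem 3 applies. With coordinatewise divided differences, method (2) does not converge to this strict local minimizer from any starting pair. Every other nearby point of the parabola is a limit of the method.

## 6. Conclusions

The assumption in [3] that $G$ is differentiable at the solution can fail on an open set of data, and it cannot be removed. At a pinned minimizer with a simple kink and averaged divided differences, conditions (17) and (18) give a ball that every run leaves. Making the residual smaller shrinks this ball but does not restore convergence.

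For non-simple kinks, and for coordinatewise differences with several oblique kinks, we have proved only the rate bound of Theorem 1. The results do not cover line searches, or methods that keep the kink in the local model, such as those of [9].

## References

1. Shakhno, S.M.; Shunkin, Y.V. One combined method for solving nonlinear least squares problems. *Visnyk Lviv Univ. Ser. Appl. Math. Inform.* **2017**, *25*, 38–48.
2. Cătinaş, E. On some iterative methods for solving nonlinear equations. *Rev. Anal. Numér. Théor. Approx.* **1994**, *23*, 47–53.
3. Argyros, I.; Shakhno, S.; Shunkin, Y. Improved convergence analysis of Gauss-Newton-Secant method for solving nonlinear least squares problems. *Mathematics* **2019**, *7*, 99.
4. Argyros, I.K.; Shakhno, S.; Iakymchuk, R.; Yarmola, H.; Argyros, M.I. Gauss–Newton–Secant method for solving nonlinear least squares problems under generalized Lipschitz conditions. *Axioms* **2021**, *10*, 158.
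5. Argyros, I.K.; Shakhno, S. Local convergence analysis of the Gauss-Newton-Kurchatov method. arXiv:1906.03505, 2019.
6. Bhagat, N.C.; Parida, P.K. Gauss–Newton–Kurchatov method for the solution of non-linear least-square problems using ω-condition. *Georgian Math. J.* **2023**, doi:10.1515/gmj-2023-2043.
7. Potra, F.A.; Qi, L.; Sun, D. Secant methods for semismooth equations. *Numer. Math.* **1998**, *80*, 305–324.
8. Hernández, M.A.; Rubio, M.J. A uniparametric family of iterative processes for solving nondifferentiable equations. *J. Math. Anal. Appl.* **2002**, *275*, 821–834.
9. Griewank, A.; Streubel, T.; Lehmann, L.; Radons, M.; Hasenfelder, R. Piecewise linear secant approximation via algorithmic piecewise differentiation. arXiv:1701.04368, 2017.
10. Josz, C.; Lai, L. Sufficient conditions for instability of the subgradient method with constant step size. arXiv:2211.14852, 2022.
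11. Riis, E.S.; Ehrhardt, M.J.; Quispel, G.R.W.; Schönlieb, C.-B. A geometric integration approach to nonsmooth, nonconvex optimisation. arXiv:1807.07554, 2018.
12. Lewis, A.S. Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.* **2002**, *13*, 702–725.
13. Spingarn, J.E.; Rockafellar, R.T. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **1979**, *4*, 425–430.
14. Clarke, F.H. *Optimization and Nonsmooth Analysis*; Wiley: New York, NY, USA, 1983.
15. Ulm, S. On generalized divided differences. *Proc. Acad. Sci. Estonian SSR Phys. Math.* **1967**, *16*, 13–26.
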